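# Do We Need Good Models for Policy Iteration? Global Input-to-State Stability of a Guarded Indirect Scheme on Controllable Plants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study **indirect policy iteration (IPI)** for the **linear quadratic regulator (LQR)** with a detectable cost. Song and Iannelli gave an **input-to-state stability (ISS)** bound for noise-free IPI, assuming that every model produced by **recursive least squares (RLS)** is stabilizable. We remove this assumption by modifying the scheme in two stages.

First, we add a **guard** to policy evaluation. For stabilizable plants and noise-free data, this gives an ISS bound with data-independent constants. The bound holds once the RLS error bound is below any fixed radius smaller than the distance to the unstabilizable or undetectable models.

Second, we add forgetting, saturation and a **self-tuned excitation**. Our main result covers **every controllable plant, every initialization and every disturbance sequence**. The error in the value kernel is at most an exponentially decaying term plus a constant times the ratio of the noise level to the baseline dither level. Bounded noise gives bounded states and inputs. No stabilizing gain, parameter bound, noise bound or persistency condition is assumed.

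## 1 Introduction

Indirect data-driven control alternates between estimating a model and designing a controller for it. Online, the two steps form a feedback loop: a poor model yields a poor gain, and that gain generates the next data. We ask whether policy iteration [4] can be made to recover from any such situation.

Song and Iannelli [1, 2] analyzed this loop for noise-free LQR and obtained an ISS bound when all estimates are stabilizable. Their extension to bounded noise [3] assumes persistent data. It also requires either bounded data together with conditions on every estimate and iterate, or a small estimation error at all times. Related robustness results for policy iteration concern small errors [5, 6, 9]. The adaptive methods of Zhao, Chiuso and Dörfler [7] and Bhole et al. [8] guarantee closed-loop stability, given a stabilizing initial gain and a large signal-to-noise ratio at every step.

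Global results in adaptive control address different questions. They include asymptotic optimality under stochastic noise [10], bounded regulation using a dead zone [11], and linear-like bounds for pole placement over a known compact parameter set [12]. We know of no earlier global ISS bound for the error in the LQR value kernel.

Our contributions are the following. The cost is assumed detectable throughout.

1. For stabilizable noise-free plants, we prove an ISS bound that allows unstabilizable intermediate estimates. Its radius of validity is sharp when $Q\succ0$ (Theorem 1).
2. For controllable plants, we prove a global bound with linear gain for a modified on-policy scheme, under disturbances of any size (Theorem 2).
3. For $Q\succ0$ and $A\ne0$, we give lower bounds on the gain of deterministic schemes that learn every controllable plant with bounded signals (Proposition 1).

Several ingredients are borrowed. Using value iteration until policy iteration can take over is known as hybrid iteration; see [9] and its references. Excitation that grows with the signals goes back at least to [13], and large inputs are used against adversarial noise in [14]. Our saturation is a form of expanding truncation [15]. We pass from input excitation to state excitation by a quantitative form of Willems' lemma [16, 17]. Disturbances that imitate another plant are a standard lower-bound device [18].

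Section 2 gives the setting, and Sections 3 and 4 present the two schemes. Section 5 compares the results and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|w\|_\infty=\sup_t|w_t|$. The saturation of a matrix is $\operatorname{sat}_L(Z)=Z/\max\{1,\|Z\|/L\}$.

## 2 Problem Setting and Policy Iteration

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{1}$$

with unknown $\theta=[A,B]$. Put $d_t=[x_t^\top,u_t^\top]^\top$. The stage cost is $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$.

For a model $\vartheta=[F,G]$ and $P\succeq0$, define

$$\begin{aligned}
\mathcal L_K(P,\vartheta)&=Q+K^\top RK+(F+GK)^\top P(F+GK),\\
\mathcal K(P,\vartheta)&=-(R+G^\top PG)^{-1}G^\top PF,\\
\mathcal T(P,\vartheta)&=\mathcal L_{\mathcal K(P,\vartheta)}(P,\vartheta).
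\end{aligned}\tag{2}$$

Then $\mathcal T\preceq\mathcal L_K$ for every $K$, and $\mathcal T$ is monotone in $P$. If $F+GK$ is Schur, the solution of $X=\mathcal L_K(X,\vartheta)$ is the *cost kernel* of $K$. **Policy evaluation** computes this kernel, and **policy improvement** applies $\mathcal K$.

Call $\vartheta$ *regular* if $(F,G)$ is stabilizable and $(F,Q^{1/2})$ is detectable. We use three classical facts [19, 20].

- **(F1)** Regular models form an open set. On this set, $P=\mathcal T(P,\vartheta)$ has a unique solution $P^*(\vartheta)\succeq0$, which is continuous in $\vartheta$. Its gain is stabilizing, and every cost kernel dominates it.
- **(F2)** For regular $\vartheta$, the iterates of $\mathcal T(\cdot,\vartheta)$ converge to $P^*(\vartheta)$ from every $P\succeq0$.
- **(F3)** If $(F,Q^{1/2})$ is detectable and $X=\mathcal L_K(X,\vartheta)$ for some $X\succeq0$, then $F+GK$ is Schur.

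We assume that $\theta$ is regular and write $P^*=P^*(\theta)$ and $K^*=\mathcal K(P^*,\theta)$. Let $r^*>0$ be the distance from $\theta$ to the non-regular models.

Theorem 1 of [1] states that, if $w=0$ and all RLS estimates are stabilizable, then IPI satisfies

$$\|\hat P_i-P^*\|_F\le c_1^i\|\hat P_0-P^*\|_F+\frac{c_2}{1-c_1}\sup_j\Delta\theta_j^{\rm Upper}, \tag{3}$$

where $\Delta\theta_j^{\rm Upper}=\|(\hat\theta_0-\theta)H_0\|_F\|H_j^{-1}\|_F$ and $H_j$ is the RLS information matrix.

Some safeguard is needed even when the estimates are stabilizable. Take $\theta=[0,5]$, $\hat\theta_0=[0,-1]$, $Q=R=1$, $H_0=I$ and initial gain zero, so that $\hat P_1=1$. The single sample $d=[1,1]^\top$ gives $\hat\theta_1=[2,1]$ and the improved gain $-1$. The next evaluation equation is $X=2+X$, which has no solution. In [3], this is excluded by an additional assumption on the iterates.

## 3 Guarded IPI: Data → Models → Controllers

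**Online data collection.** Episode $i$ contains $\tau\ge1$ noise-free samples, generated by arbitrary inputs.

**Concurrent learning and design.** Let $K=\mathcal K(P,\vartheta)$, and let $X$ be its cost kernel on $\vartheta$ when this exists. Define the guarded step

$$\Phi(P,\vartheta)=\begin{cases}X,&\text{if $F+GK$ is Schur and }X\preceq\mathcal T(P,\vartheta)+I,\\ \mathcal T(P,\vartheta),&\text{otherwise.}\end{cases}\tag{4}$$

In the first case we say that the guard *accepts*. With sums taken over episode $i$, the scheme is

$$\begin{aligned}
H_i&=H_{i-1}+\sum d_td_t^\top,&\hat\theta_i&=\Big(\hat\theta_{i-1}H_{i-1}+\sum x_{t+1}d_t^\top\Big)H_i^{-1},\\
\hat K_{i+1}&=\mathcal K(\hat P_i,\hat\theta_i),&\hat P_{i+1}&=\Phi(\hat P_i,\hat\theta_i).
\end{aligned}\tag{5}$$

It is defined for all data and solves at most one Lyapunov equation per episode. An accepted step is exactly an IPI step of [1].

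**Convergence analysis.** Set $\Delta_i=\|(\hat\theta_0-\theta)H_0\|\,\|H_i^{-1}\|$, so that $\Delta_i\le\Delta\theta_i^{\rm Upper}$.

**Theorem 1.** *Let $\theta$ be regular and $w=0$. Run (5) with any $\tau$, inputs, $\hat\theta_0$, $H_0\succ0$ and $\hat P_0\succeq0$.*

*(i) For each $\bar r<r^*$ there are $c>0$ and $\rho\in(0,1)$, depending only on $(\theta,Q,R,\bar r)$, such that $\Delta_{i_0}\le\bar r$ implies*

$$\|\hat P_i-P^*\|\le c\rho^{i-i_0}\|\hat P_{i_0}-P^*\|+c\max_{i_0\le j<i}\rho^{i-j}\Delta_j,\qquad i>i_0. \tag{6}$$

*(ii) The estimates converge. If their limit $\hat\theta_\infty$ is regular, then $\hat P_i\to P^*(\hat\theta_\infty)$ and the guard eventually always accepts. In particular, $\lambda_{\min}(H_i)\to\infty$ implies $\hat P_i\to P^*$ and $\hat K_i\to K^*$.*

*(iii) If $Q\succ0$, statement (i) is false for $\bar r=r^*$.*

The proof is in Appendix B. The obstruction in (iii) is a model that is nearly unstabilizable and is never contradicted by the data. We overcome it by choosing the inputs.

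## 4 Self-exciting IPI: Data → Models → Controllers → Data

We now allow arbitrary disturbances and update the gain after every sample, so $\tau=1$.

Choose a baseline dither level $\sigma>0$, a forgetting factor $\mu\in(0,1)$, and a nondecreasing unbounded function $\psi:[1,\infty)\to[2,\infty)$ with

$$\psi(az)\le\psi(a)+\log z,\qquad a,z\ge1. \tag{7}$$

One choice is $\psi(a)=2+\log a$. Arbitrarily slow growth is possible: for any nondecreasing unbounded $f\ge2$, the function $\psi(a)=\inf_{s\ge1}\{f(s)+\max(0,\log(a/s))\}$ is admissible and is at most $f$.

Put $N=m(n+1)+n$. *Block $k$* consists of the times $kN\le t<(k+1)N$. It has an amplitude $a_k\ge1$ and a saturation level $L_k=\psi(a_k)$. We start from $a_0=\max\{1,|x_0|/\sigma\}$.

**Online data collection.** For $0\le s<N$, let $\pi_s\in\mathbb R^m$ be the $l$-th unit vector if $s=l(n+1)-1$ for some $l\in\{1,\dots,m\}$, and zero otherwise. In block $k$, apply

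$$u_t=\text{a point of }\ \sigma a_k(2\mathbb Z^m+\pi_{t-kN})\ \text{ nearest to }\hat K_tx_t. \tag{8}$$

The rounding error is the dither, and its norm is at most $\sqrt m\,\sigma a_k$. The pattern $\pi$ makes the determinant of a normalized input Hankel matrix an odd integer. No variation of the gain can therefore make that matrix singular.

**Concurrent learning and design.** Take any $\tilde\theta_0$, $H_0\succ0$ and $\tilde P_0\succeq0$, and put $S_0=\tilde\theta_0H_0$. For $t$ in block $k$, compute

$$\begin{aligned}
\tilde\theta_t&=S_tH_t^{-1},&\hat\theta_t&=\operatorname{sat}_{L_k}(\tilde\theta_t),\\
\hat P_t&=\operatorname{sat}_{L_k}(\tilde P_t),&\hat K_t&=\mathcal K(\hat P_t,\hat\theta_t),\\
H_{t+1}&=\mu H_t+d_td_t^\top,&S_{t+1}&=\mu S_t+x_{t+1}d_t^\top,\\
\tilde P_{t+1}&=\Phi(\hat P_t,\hat\theta_t).
\end{aligned}\tag{9}$$

**Selection of the amplitude.** At the last time $t$ of block $k$, let $Y$ be the cost kernel of $\hat K_t$ on the model $\hat\theta_t$, computed with state weight $Q+I$. Set $h_k=\|\hat\theta_t\|+\|Y\|$, or $h_k=\infty$ if $\hat K_t$ does not stabilize that model. Then

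$$a_{k+1}=\max\Big\{1,\ \frac{|x_{(k+1)N}|}{\sigma L_k},\ \kappa_ka_k\Big\},\qquad
\kappa_k=\begin{cases}1/2,&8h_k\le L_k,\\2,&\text{otherwise.}\end{cases}\tag{10}$$

None of the design choices uses knowledge of $\theta$ or $w$.

**Convergence analysis.** For $\lambda\in(0,1)$, define the fading disturbance level

$$\omega_0=1+\frac{|x_0|+\|(\tilde\theta_0-\theta)H_0^{1/2}\|}{\sigma},\qquad
\omega_{t+1}=\max\Big\{\lambda\omega_t,\frac{|w_t|}{\sigma}\Big\}. \tag{11}$$

**Theorem 2 (main result).** *Let $(A,B)$ be controllable and $(A,Q^{1/2})$ detectable. There are $c>0$ and $\lambda\in(0,1)$, depending only on $(\theta,Q,R,\mu,\psi)$, with the following property. For every $\sigma>0$, every initialization, every sequence $w$ and every $t\ge0$, the loop (1), (8)–(10) satisfies*

$$\|\hat P_t-P^*\|+\|\hat\theta_t-\theta\|\le c\min\{\omega_t,\psi(1+\omega_t)\},\qquad\|\hat K_t-K^*\|\le c\,\omega_t, \tag{12}$$

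$$|x_t|+|u_t|\le\sigma(1+\omega_t)\exp\big(c\log^2\psi(1+\omega_t)\big). \tag{13}$$

*Whenever $\omega_t<1/c$, both saturations are inactive and the guard accepts.*

The proof is in Appendix C. The next statement follows directly from (11) and (12).

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$\|\hat P_t-P^*\|\le c\lambda^t\omega_0+\frac c\sigma\|w\|_\infty. \tag{14}$$

*If $w_t\to0$, then $(\hat\theta_t,\hat P_t,\hat K_t)\to(\theta,P^*,K^*)$. If $w=0$, the convergence is exponential.*

**Remark (measurement noise).** If the scheme receives $y_t=x_t+v_t$, then $y_t$ obeys (1) with disturbance $w_t+v_{t+1}-Av_t$. Theorem 2 applies to this system unchanged.

The next result explains the shape of the gain in (12), and why the signal size must adapt to the plant.

**Proposition 1.** *Let $Q\succ0$, and let $\theta$ be controllable with $A\neq0$. Fix $x_0$ and a deterministic causal scheme. Suppose that, on every undisturbed controllable plant $\vartheta$, it gives $\hat P_t\to P^*(\vartheta)$ and $M(\vartheta):=\sup_t|d_t|<\infty$. Suppose also that, on $\theta$ and for all bounded $w$,*

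$$\limsup_{t\to\infty}\|\hat P_t-P^*\|\le\gamma(\|w\|_\infty),$$

*where $\gamma$ is finite and nondecreasing. Then:*

*(a) $\gamma$ is unbounded.*

*(b) If $M$ is bounded near $\theta$, then $\liminf_{s\downarrow0}\gamma(s)/s>0$.*

*(c) $M$ is unbounded on some bounded set of controllable plants.*

The proof is in Appendix D.

## 5 Comparison with Earlier Guarantees

- **Estimates and initialization.** The bounds in [1–3] require stabilizable or uniformly accurate estimates, and [7, 8] start from a stabilizing gain. Theorem 2 allows any initialization, and its bounds do not depend on $\tilde P_0$.
- **Excitation and noise.** Persistency is assumed in [3] and in the convergence statement of [1]. A signal-to-noise threshold is assumed in [7, 8]. Theorem 2 assumes neither, and it proves that the on-policy data are bounded under bounded noise.
- **Convergence rate.** The input in (3) is a supremum that includes the initial model error. In (12), initial errors and past disturbances are forgotten exponentially.
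- **Class of plants.** Theorem 2 needs controllability, but so does persistency along one noise-free trajectory of a stabilizable plant, because uncontrollable modes decay.
- **Limitations.** Our results concern modified schemes. The constants are not explicit and may be very large. The transient in (14) does not vanish with the initial error, since $\omega_0\ge1$. As in [1], the dither persists, so the state need not tend to zero.

## 6 Takeaways and Future Works

For a detectable cost, a test on each policy evaluation replaces the assumption that all estimates are stabilizable. On controllable plants, coupling the excitation to the saturation level then gives a global bound on the value error, with linear gain in the disturbance.

Explicit constants, vanishing dither and statistical consistency under stochastic noise remain to be studied.

## Appendix A: The Guarded Step

In all proofs, $c$ denotes a positive constant that may change between occurrences. It depends only on the quantities allowed in the statement being proved.

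Let $P^\circ\succeq I$ and $K^\circ$ be the optimal kernel and gain of $\theta$ for the state weight $Q+I$.

**Lemma 1.** *Let $\theta$ be regular. For every sufficiently small $\delta>0$, there are $r\in(0,1]$, $\rho\in[3/4,1)$, an integer $J_0$ and a constant $c$ such that the following hold for all models $\vartheta,\vartheta_i$ within distance $r$ of $\theta$.*

*(a) If $0\preceq P\preceq\alpha P^\circ$ and $\alpha\ge\frac32$, then $\Phi(P,\vartheta)\preceq\big(\frac32+\rho(\alpha-\frac32)\big)P^\circ$.*

*(b) If $P\succeq0$ and $\|P-P^*\|\le\delta$, the guard accepts and*

$$\|\Phi(P,\vartheta)-P^*\|\le\tfrac12\|P-P^*\|+c\|\vartheta-\theta\|\le\delta.$$

*(c) If $P_{i+1}=\Phi(P_i,\vartheta_i)$ and $0\preceq P_0\preceq2P^\circ$, then $\|P_i-P^*\|\le\delta$ for all $i\ge J_0$.*

*(d) There is a constant $c'$ such that this recursion, from any $P_0\succeq0$, satisfies*

$$\|P_i-P^*\|\le c'\rho^i\|P_0-P^*\|+c'\max_{j<i}\rho^{i-j}\|\vartheta_j-\theta\|,\qquad i\ge1.$$

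**Proof.** *(a)* Put $p=\|P^\circ\|$ and $W=I+Q+K^{\circ\top}RK^\circ\succeq P^\circ/p$. The Lyapunov equation of $K^\circ$ and continuity give, for small $r$,

$$(F+GK^\circ)^\top P^\circ(F+GK^\circ)\preceq\Big(1+\frac1{3p}\Big)P^\circ-W.$$

Since $\Phi\preceq\mathcal T+I\preceq\mathcal L_{K^\circ}+I$, it follows that

$$\Phi(P,\vartheta)\preceq\alpha\Big(1+\frac1{3p}\Big)P^\circ-(\alpha-1)W\preceq\Big[\frac32+\Big(1-\frac2{3p}\Big)\Big(\alpha-\frac32\Big)\Big]P^\circ.$$

Take $\rho=\max\{3/4,\,1-2/(3p)\}$.

*(b)* Near $(P^*,\theta)$, the gain $K=\mathcal K(P,\vartheta)$ is smooth and stabilizes both $\vartheta$ and $\theta$. Its cost kernel $X(K,\vartheta)$ is smooth too. Completion of squares gives

$$X(K,\theta)-P^*=\sum_{j\ge0}\big((A+BK)^j\big)^\top(K-K^*)^\top(R+B^\top P^*B)(K-K^*)(A+BK)^j.$$

Hence $\|X(K,\vartheta)-P^*\|\le c(\|P-P^*\|^2+\|\vartheta-\theta\|)$ on a fixed neighborhood. Both $X(K,\vartheta)$ and $\mathcal T(P,\vartheta)$ tend to $P^*$ as $(P,\vartheta)\to(P^*,\theta)$, so the guard accepts on a smaller neighborhood. Within it, choose $\delta\le1/(2c)$ and $r\le\delta/(2c)$.

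*(c)* By (a), the compact set $\mathcal P=\{0\preceq P\preceq2P^\circ\}$ is invariant. Write $T=\mathcal T(\cdot,\theta)$. On $\mathcal P$ we have $T^l(0)\preceq T^l(P)\preceq T^l(2P^\circ)$. By (F2), there is $J\ge1$ with $\|T^J(P)-P^*\|\le\delta/2$ on $\mathcal P$.

Call a sequence $P_0,\dots,P_{2J}$ in $\mathcal P$ *nominal* if each $P_{i+1}$ is either $T(P_i)$ or the cost kernel on $\theta$ of the gain $\mathcal K(P_i,\theta)$. In the second case that gain must be stabilizing. We claim that every nominal sequence comes within $\delta/2$ of $P^*$.

This is clear if its first $J$ steps all apply $T$. Otherwise, some $P_j$ with $j\le J$ is a cost kernel, so $P_j\succeq P^*$ and $T(P_j)\preceq P_j$. For a matrix $P$ with these two properties, either type of successor $P^+$ satisfies

$$P^*\preceq P^+\preceq T(P),\qquad T(P^+)\preceq P^+.$$

For $P^+=T(P)$, this follows from monotonicity. For the cost kernel, the iterates of $\mathcal L_{\mathcal K(P,\theta)}(\cdot,\theta)$ decrease from $P$ through $T(P)$ to $P^+$. Induction gives $P^*\preceq P_{j+J}\preceq T^J(P_j)$, which proves the claim.

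Now suppose that, for a sequence of radii $r\to0$, some trajectory in $\mathcal P$ stays outside the $\delta$-ball around $P^*$ at times $0,\dots,2J$. Pass to a subsequence along which the matrices converge and the guard decisions are constant. By continuity and (F3), the limit is nominal. It stays at distance at least $\delta$ from $P^*$, a contradiction. Thus, for small $r$, the ball is reached by time $J_0=2J$. It is invariant by (b).

*(d)* Write $e_i=\|P_i-P^*\|$. If $e_0\le\delta$, iterate (b) and use $\rho\ge3/4$.

Otherwise $1+\|P_0\|\le ce_0$. Let $i'$ be the first index with $\rho^{i'}\|P_0\|\le1/2$, so that $\rho^{i'}(1+\|P_0\|)\ge\rho/2$. By (a), $P_i\preceq(3/2+\rho^i\|P_0\|)P^\circ$. For $i\le i'+J_0$, this gives

$$e_i\le c(1+\rho^i\|P_0\|)\le c\rho^ie_0.$$

At time $i'+J_0$ the iterate lies in the $\delta$-ball by (c). Iterate (b) from there. ∎

## Appendix B: Proof of Theorem 1

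The RLS recursion gives $\hat\theta_i-\theta=(\hat\theta_0-\theta)H_0H_i^{-1}$, as in [2]. The matrices $H_i^{-1}$ decrease in the semidefinite order. Therefore $\Delta_i$ is nonincreasing, $\|\hat\theta_i-\theta\|\le\Delta_i$, and

$$\sum_{i\ge i_0}\|\hat\theta_{i+1}-\hat\theta_i\|\le\|(\hat\theta_0-\theta)H_0\|\operatorname{tr}H_{i_0}^{-1}\le(n+m)\Delta_{i_0}. \tag{15}$$

So the estimates converge. Lemma 1(b) and (d), applied at $\hat\theta_\infty$, prove (ii).

For (i), each model $\vartheta$ in the closed $\bar r$-ball around $\theta$ is regular and has a radius $r(\vartheta)$ from Lemma 1. Cover this ball by finitely many balls of radii $r(\vartheta)/2$, including the one centered at $\theta$. Let $r_0$ be the smallest of these radii and $\rho$ the largest associated rate.

Split the indices $i\ge i_0$ into intervals, starting a new one when the estimate moves more than $r_0$ from the first estimate of the current interval. By (15), there are at most $1+(n+m)\bar r/r_0$ intervals. On each of them, Lemma 1(a) applies with a single center and gives $\|\hat P_{j+l}\|\le c(1+\rho^l\|\hat P_j\|)$. Composing this bounded number of inequalities, with $e_i=\|\hat P_i-P^*\|$, yields

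$$e_i\le c(1+\rho^{i-i_0}e_{i_0}).$$

Let $i_1\ge i_0$ be the first index with $\Delta_{i_1}\le r(\theta)$, possibly infinite. For $i_0<i\le i_1$ we have $1\le\Delta_{i-1}/r(\theta)$, so (6) follows. For $i>i_1$, apply Lemma 1(d) from $i_1$.

For (iii), we first note a consequence of (F3).

- **(F4)** If $Q\succ0$ and regular models $\vartheta_j$ converge to an unstabilizable model, then $\|P^*(\vartheta_j)\|\to\infty$.

Indeed, otherwise a subsequence of the kernels and their gains would converge. By (F3), the limiting gain would stabilize the limiting model.

Now take zero data, $H_0=I$ and $\hat\theta_0=\vartheta$ with $\|\vartheta-\theta\|<r^*$. By (ii), $\hat P_i\to P^*(\vartheta)$. Inequality (6) with $\bar r=r^*$ would bound $P^*(\vartheta)$ on this open ball. Its boundary contains an unstabilizable model, contradicting (F4). ∎

## Appendix C: Proof of Theorem 2

### C.1 Conventions

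Dividing $x,u,w$ by $\sigma$ and $H,S$ by $\sigma^2$, we may take $\sigma=1$.

Put $b=\|\theta\|+\|P^\circ\|\ge1$. Choose a norm $|x|_*\ge|x|$ in which $A+BK^*$ is a strict contraction. By continuity, we can fix $\delta$ and $r$ in Lemma 1 so that the following also hold whenever $P\succeq0$, $\|P-P^*\|\le\delta$ and $\|\vartheta-\theta\|\le r$:

- The matrix $A+B\mathcal K(P,\vartheta)$ contracts $|\cdot|_*$ by a fixed factor $\eta_0<1$.
- The test value $h$ in (10), computed from $(P,\vartheta)$, is at most a constant $\bar h$.
- We have $\|\vartheta\|+\|P^\circ(\vartheta)\|\ge b/2$, where $P^\circ(\vartheta)$ is the optimal kernel of $\vartheta$ for the weight $Q+I$.

Let $\lambda\in[3/4,1)$ satisfy $\lambda^N\ge1/2$ and $\lambda^4\ge\mu$. All constants below are uniform over such $\lambda$. Its value is fixed in Section C.4.

Define $\nu_k=2\omega_{(k+1)N}$ and $\Psi_k=\psi(1+\nu_k)$. For $t$ in block $k$ and $j\le k$,

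$$|w_t|\le\nu_k,\qquad\omega_t\le\nu_k,\qquad\nu_j\le\lambda^{-N(k-j)}\nu_k\le2^{k-j}\nu_k. \tag{16}$$

From (7), (10) and $\mathcal T\preceq\mathcal L_0$, we obtain

$$L_k\le L_{k+1}+\log2\le2L_{k+1},\qquad|x_{kN}|\le2L_ka_k,\qquad\|\hat K_t\|\le cL_k^{3/2}. \tag{17}$$

Since $\psi(a)\le\psi(1)+\log a$,

$$\inf_{a\ge1}\frac{a}{\psi(a)^p}>0\quad\text{for every }p>0. \tag{18}$$

Finally, $L_k,\Psi_k\ge2$, so constant factors can be absorbed into their powers.

### C.2 Excitation and estimation

**Lemma 2.** *There are constants $q$ and $q_1$ with the following properties.*

*(a) For $t$ in block $k$, each of $|x_t|$, $|x_{t+1}|$, $|u_t|$ and $a_{k+1}$ is at most $L_k^q(a_k+\nu_k)$.*

*(b) Call block $k$ **informative** if $a_k\ge L_k^{q_1}\nu_k$. Block $0$ is not informative. Throughout an informative block $k$,*

$$\|\tilde\theta_t-\theta\|\le\min\{r,c\nu_k\}.$$

**Proof.** For (a), iterate (1) over the $N$ steps of the block, using (16), (17) and $|u_t-\hat K_tx_t|\le\sqrt m\,a_k$. Then use (10).

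For (b), note that $a_0\le\omega_0\le\nu_0$, so block $0$ is not informative. Let block $k\ge1$ be informative. Until the last sentence of the proof, constants do not depend on $q_1$.

*The preceding amplitude.* By (a) and $L_{k-1}\le L_k^2$, we have $a_{k-1}+\nu_{k-1}\ge a_kL_k^{-2q}$. Also $\nu_{k-1}\le2a_kL_k^{-q_1}$. If $q_1\ge2q+2$, then

$$a_{k-1}\ge\tfrac12a_kL_k^{-2q}\ge\nu_{k-1}. \tag{19}$$

*Input excitation.* Let $D=m(n+1)$. Let $U$ be the $D\times D$ matrix with columns $U_s=[u_s^\top,\dots,u_{s+n}^\top]^\top$, where $s$ runs over the first $D$ times of block $k-1$. All these inputs belong to that block.

Each window of $n+1$ consecutive times contains exactly one nonzero parity vector. Different windows place its nonzero entry in different rows of $U$. Thus $U/a_{k-1}$ is an integer matrix congruent modulo $2$ to a permutation matrix, and $|\det U|\ge a_{k-1}^D$.

By (a) and (19), $\|U\|\le L_k^ca_{k-1}$. The smallest singular value therefore satisfies

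$$s_{\min}(U)\ge\frac{|\det U|}{\|U\|^{D-1}}\ge a_kL_k^{-c}. \tag{20}$$

*State excitation.* Let $\sum_{l=0}^n\chi_lz^l$ be the monic characteristic polynomial of $A$, and put $C_i=\sum_{l=i+1}^n\chi_lA^{l-1-i}$. The Cayley–Hamilton theorem gives

$$\sum_{l=0}^n\chi_ld_{s+l}=\mathcal CU_s+\begin{bmatrix}\sum_{i<n}C_iw_{s+i}\\0\end{bmatrix},\qquad
\mathcal C=\begin{bmatrix}C_0B&\cdots&C_{n-1}B&0\\\chi_0I&\cdots&\chi_{n-1}I&I\end{bmatrix}.$$

Each $C_i$ is a monic polynomial in $A$ of degree $n-1-i$. By controllability, $\mathcal C$ has full row rank. Multiply the identity by $\xi^\top$, where $|\xi|=1$, and take the Euclidean norm over $s$. This gives

$$\Big(\sum_l|\chi_l|\Big)\Big(\sum_{s\in\text{block }k-1}(\xi^\top d_s)^2\Big)^{1/2}\ge s_{\min}(\mathcal C)\,s_{\min}(U)-c\nu_{k-1}.$$

For large $q_1$, (20) shows that the subtracted term is at most half the first. For $t$ in block $k$, every sample of block $k-1$ has weight at least $\mu^{2N}$ in $H_t$. Hence

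$$\lambda_{\min}(H_t)^{1/2}\ge a_kL_k^{-c}. \tag{21}$$

*Estimation.* Form the matrices

$$\begin{aligned}
Z&=\big[\mu^{t/2}H_0^{1/2},\ (\mu^{(t-1-s)/2}d_s)_{s<t}\big],\\
E&=\big[\mu^{t/2}(\tilde\theta_0-\theta)H_0^{1/2},\ (\mu^{(t-1-s)/2}w_s)_{s<t}\big].
\end{aligned}$$

Then $H_t=ZZ^\top$ and $\tilde\theta_t-\theta=EZ^\top(ZZ^\top)^{-1}$. Since $\mu/\lambda^2\le\sqrt\mu<1$, definition (11) gives $\|E\|\le c\omega_t\le c\nu_k$. By (21), for large $q_1$,

$$\|\tilde\theta_t-\theta\|\le\frac{\|E\|}{\lambda_{\min}(H_t)^{1/2}}\le\frac{L_k^c\nu_k}{a_k}\le r\,\frac{L_k^{q_1}\nu_k}{a_k}.$$

The last expression is at most $r$ because the block is informative, and at most $c\nu_k$ by (18). ∎

### C.3 Recovery along informative blocks

Fix a block $k$, and let $j\le k$ be the last block up to $k$ that is not informative.

From $a_j<L_j^{q_1}\nu_j$ and (7), we get $L_j\le\Psi_j+q_1\log L_j$, so $L_j\le c\Psi_j$. Together with Lemma 2(a), (7) and (18), this gives

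$$\nu_j\ge1/c,\qquad a_j,\,a_{j+1}\le\nu_j\Psi_j^c,\qquad L_{j+1}\le c\Psi_j. \tag{22}$$

For $j<l\le k$, we have $\nu_l\le a_l$ and therefore

$$a_{l+1}\le L_l^{q+1}a_l. \tag{23}$$

Thus $L_{l+1}\le L_l+(q+1)\log L_l$, which implies $\sqrt{L_{l+1}}\le\sqrt{L_l}+(q+1)/2$. Consequently,

$$L_l\le c\big(\Psi_j+(l-j)^2\big),\qquad j\le l\le k. \tag{24}$$

Call an informative block *settled* if, throughout it, both saturations are inactive and $\|\hat P_t-P^*\|\le\delta$.

**Lemma 3.** *There is an integer $J$ with $1\le J\le c\log\Psi_j$ such that every block $l$ with $j+J\le l\le k$ is settled.*

**Proof.** Suppose that $\kappa_l=1/2$ in an informative block. At its last time, $\|\hat\theta_t\|\le L_l/8$, so $\hat\theta_t=\tilde\theta_t$ is within $r$ of $\theta$. Also $Y\succeq P^\circ(\hat\theta_t)$ by (F1). Hence $h_l\ge b/2$, which gives $L_l\ge4b$ and $L_{l+1}\ge4b-\log2\ge3b$.

If instead $\kappa_l=2$, the amplitude at least doubles and the level does not decrease. Since $a_l\ge1$ and $\psi$ is unbounded, these two cases give a constant $J_1\ge1$ such that $L_l\ge3b$ for $j+J_1\le l\le k$.

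Consider the times from $t_0=(j+J_1)N$ to the end of block $k$, if there are any. At these times $\|\tilde\theta_t\|\le\|\theta\|+1\le b$, so $\hat\theta_t=\tilde\theta_t$. By (24), $\hat P_{t_0}\preceq c\Psi_jP^\circ$. Since $\hat P_t\preceq\tilde P_t$, Lemma 1(a) yields

$$\tilde P_t\preceq\big(\tfrac32+c\rho^{t-t_0}\Psi_j\big)P^\circ,\qquad t>t_0.$$

After at most $c\log\Psi_j$ samples, we have $\tilde P_t\preceq2P^\circ$ and hence $\|\tilde P_t\|\le2b$. The second saturation is then inactive as well. Lemma 1(c) completes the proof after $J_0$ more samples. ∎

### C.4 A global bound on the amplitude

In a settled block $l$, each matrix $A+B\hat K_t$ contracts $|\cdot|_*$, and $\nu_l\le a_l$. So there is a constant $C\ge1$ with

$$|x_{(l+1)N}|_*\le\eta_0|x_{lN}|_*+Ca_l.$$

Choose $\bar L\ge\max\{8\bar h,8C\}$ so large that $(1+8C/\bar L)\eta_0\le(1+\eta_0)/2$. If $L_l\ge\bar L$, then $\kappa_l=1/2$. If $L_l<\bar L$, then $a_l\le c$, and (23) gives $a_{l+1}\le c$. In both cases,

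$$a_{l+1}\le c+\frac{a_l}2+\frac{|x_{(l+1)N}|_*}{\bar L}.$$

Put $V_l=|x_{lN}|_*+8Ca_l$ and $\eta=\max\{(1+\eta_0)/2,\,3/4\}$. The last two inequalities give

$$V_{l+1}\le\frac{1+\eta_0}2|x_{lN}|_*+6Ca_l+c\le\eta V_l+c. \tag{25}$$

We now fix $\lambda$ so that also $\lambda^{2N}\ge\eta$.

For $s\ge1$, write $\Gamma_c(s)=s\exp(c\log^2\psi(s))$. For $j\le l\le\min\{k,j+J\}$, inequality (24) gives $L_l\le c\Psi_j$. Then (17), (22), (23) and $J\le c\log\Psi_j$ give $V_l\le\Gamma_c(1+\nu_j)$.

If $k>j+J$, apply (25) from block $j+J$ onward. Since $\eta^{-J}\le\Psi_j^c$, we obtain in every case

$$a_k\le V_k\le\eta^{k-j}\Gamma_c(1+\nu_j)+c. \tag{26}$$

For $z\ge1$, condition (7) implies $\log\psi(zs)\le\log\psi(s)+\log(1+\log z)$. Therefore $\Gamma_c(zs)\le c'z^2\Gamma_{2c}(s)$ for a constant $c'$.

Take $z=\lambda^{-N(k-j)}$. Then $1+\nu_j\le z(1+\nu_k)$ and $\eta^{k-j}z^2\le1$. From (26) and (7),

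$$a_k\le\Gamma_c(1+\nu_k),\qquad L_k\le\Psi_k+c\log^2\Psi_k\le c\Psi_k. \tag{27}$$

Lemma 2(a) now gives, for $t$ in block $k$,

$$|x_t|+|u_t|\le\Gamma_c(1+\nu_k). \tag{28}$$

### C.5 The error bounds

Let $t$ lie in block $k$, and write $e_t=\|\hat P_t-P^*\|$. Saturation, (17) and (27) give

$$e_t+\|\hat\theta_t-\theta\|\le c\Psi_k,\qquad\|\hat K_t-K^*\|\le c\Psi_k^{3/2}. \tag{29}$$

We show that all three errors are also at most $c\nu_k$. By (16), (18) and (22),

$$\nu_l\ge2^{-J}\nu_j\ge\nu_j\Psi_j^{-c}\ge1/c,\qquad j\le l\le j+J. \tag{30}$$

If $k<j+J$, then (18) and (30) give $\Psi_k^{3/2}\le c(1+\nu_k)\le c\nu_k$. So (29) suffices.

If $k\ge j+J$, put $t_1=(j+J)N$. For $t_1\le s\le t$, Lemmas 2 and 3 and (16) give

$$\|\hat\theta_s-\theta\|\le c\lambda^{-(t-s)}\nu_k.$$

By (30), $e_{t_1}\le\delta\le c\nu_{j+J}\le c\lambda^{-(t-t_1)}\nu_k$. Iterating Lemma 1(b) yields

$$e_t\le c\nu_k\sum_{i\ge0}(2\lambda)^{-i}\le c\nu_k.$$

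The bound on the gain follows from the local Lipschitz continuity of $\mathcal K$.

Inequality (30) also shows that block $k$ is settled whenever $\nu_k$ is below a fixed positive constant. In that case the guard accepts by Lemma 1(b).

Finally, the quantities at time $t$ do not depend on $w_s$ for $s\ge t$. We may set those disturbances to zero, which gives $\nu_k\le2\omega_t$ and $\Psi_k\le2\psi(1+\omega_t)$. The bounds above become (12), (13) and the last assertion of the theorem. ∎

## Appendix D: Proof of Proposition 1

Let $d_t$ be the undisturbed trajectory on a controllable plant $\vartheta$. On the plant $\theta$, the disturbance $w_t=(\vartheta-\theta)d_t$ reproduces that trajectory and hence the same kernels $\hat P_t$. Therefore

$$\gamma\big(\|\vartheta-\theta\|M(\vartheta)\big)\ge\|P^*(\vartheta)-P^*\|. \tag{31}$$

For $\alpha>0$, the plant $\vartheta=[(1+\alpha)A,B]$ is controllable, and

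$$\mathcal T(P^*,\vartheta)=Q+(1+\alpha)^2(P^*-Q)\succeq P^*+2\alpha(P^*-Q).$$

Monotonicity and (F2) give $P^*(\vartheta)-P^*\succeq2\alpha(P^*-Q)$. Moreover,

$$P^*-Q=A^\top\big((P^*)^{-1}+BR^{-1}B^\top\big)^{-1}A\ne0.$$

Letting $\alpha\to\infty$ in (31) proves (a). If $M\le\bar M$ near $\theta$, with $\bar M>0$, then taking $\alpha=s/(\|A\|\bar M)$ for small $s$ proves (b).

For (c), consider the controllable plants $\vartheta_\varepsilon=[A+(\|A\|+2)I,\ \varepsilon B]$ with $0<\varepsilon\le1$. They form a bounded set, and their limit as $\varepsilon\to0$ is unstabilizable. By (F4), the right side of (31) diverges. Since $\gamma$ is finite and nondecreasing, $M(\vartheta_\varepsilon)$ is unbounded. ∎
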